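# A short proof of polynomial solvability for quadratic programming with two quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a quadratic function over the intersection of a ball and an ellipsoid, assumed to have nonempty interior. Consolini and Locatelli proved that, under genericity conditions, a feasible $\rho$-optimal point can be found in polynomial time in the real-number model. We give a short, elementary proof which needs no genericity condition. The time is polynomial in the dimension and in the logarithms of $1/\rho$, of the largest coefficient, and of a measure of strict feasibility. For rational data it is polynomial in the bit model. The only algorithmic results we quote are Gaussian elimination and univariate real root isolation.

**Keywords** Quadratic problems · CDT problem · Complexity · Strict inequalities

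**Mathematics Subject Classification** 90C20 · 90C26 · 90C60

## 1 Introduction

The subject of this paper is the Celis–Dennis–Tapia (CDT) problem

$$
\begin{aligned}
\min\ \ & f(x):=\tfrac12x^TQx+q^Tx\\
& g_1(x):=\tfrac12x^Tx-\tfrac12\le0\\
& g_2(x):=\tfrac12x^TAx+a^Tx-u\le0,
\end{aligned}\tag{1}
$$

which originates in trust region methods for equality constrained optimization [4]. Here $Q,A\in\mathbb R^{n\times n}$ are symmetric, $A$ is positive definite, and the feasible region has nonempty interior.

Three approaches to its complexity are relevant here.

In [7] Consolini and Locatelli prove polynomial solvability when the pair $(A,a)$ is controllable and the two complex constraint quadrics are transversal. They approximate the multipliers of all KKT points, treating singular and nonsingular Hessians separately. They then recover a feasible point through root bounds, a spectral perturbation analysis and an auxiliary convex program.

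In [10] Sakaue, Nakatsukasa, Takeda and Iwata obtain the multipliers from a two-parameter eigenvalue problem. Their guarantee assumes exact eigenvalue computations, and exceptional instances have to be perturbed.

In [3] Bienstock allows any fixed number of quadratic constraints, one of them strictly convex, and computes a nearly feasible, nearly optimal point. His proof is a reduction to a feasibility test for quadratic equations, supplied by the theorems of Barvinok [1] or of Grigoriev and Pasechnik [8]. The main difficulty lies in those theorems. The proof in [8], for instance, works over fields with several infinitesimals and develops an algorithm for limits of algebraic points.

**Statement of contribution** We reprove the main result of [7], without its two genericity conditions and without using any of the results above. The idea is to search for a point of the *open* set $\{f<\gamma,\ g_1<0,\ g_2<0\}$ rather than for a minimizer. If this set is nonempty, it contains the solution of one of polynomially many explicit linear systems, each depending on six parameters. The successful parameter values form an open set, so rational ones can be found exactly. No KKT point, algebraic number or limit has to be approximated.

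The closest earlier argument is that of [8]. From it we take the deformation by diagonal matrices which bounds the corank of a combination of Hessians, and the enumeration of invertible submatrices. What we add is the passage to strict inequalities, under which the deformation parameter is an ordinary variable that never has to tend to zero, and a proof of the corank bound by counting principal minors.

The remaining ingredients are classical. The count uses interpolation nodes of the kind studied by Chung and Yao [5]. The point used in Proposition 4.1 is a nonconvex version of the analytic center [12]. Lemma 4.2 is the open-cell form, due to McCallum [9] and Strzeboński [13], of Collins's cylindrical decomposition [6], and we include its proof. Bisection on the objective value is also used in [3], and rounding with the help of a strictly feasible point in [7].

As in [7], the degree of the polynomial time bound is large. We claim no improvement on the operation counts of [7,10] for generic instances.

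## 2 Outline of the paper

Section 3 states the result and the two standard facts we use. Section 4 shows how to solve a fixed number of strict quadratic inequalities with rational coefficients and a bounded solution set. This takes two steps.

- We show that the search can be confined to families of points with a fixed number of parameters (Proposition 4.1).
- We list polynomially many rational points of these families, one of which is a solution if any solution exists (Theorem 4.1).

Section 5 deduces the result by bisection and, for real data, by rounding. The two lemmas stated in Sect. 4 are proved in Sect. 6.

## 3 Complexity statement

Let $x^*$ be an optimal solution of (1). A feasible point $\bar x$ is *$\rho$-optimal* if $f(\bar x)\le f(x^*)+\rho$. Without loss of generality, $\rho\le1$ is a power of $2$.

We use the two parameters of [7]. The first, $\Omega$, is the largest of $1$ and the absolute values of the entries of $Q,q,A,a,u$. The second is $\chi=1/\min\{\kappa_1,\kappa_2\}$, where

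$$
-2\kappa_1=\min\{g_1(x):g_2(x)\le0\},\qquad -2\kappa_2=\min\{g_2(x):g_1(x)\le0\}.
$$

By strict convexity, interior points of the feasible region satisfy both constraints strictly, so $\kappa_1,\kappa_2>0$. Also $\chi\ge4$, because $g_1\ge-\frac12$. By convexity, the midpoint $x_0$ of the two minimizers satisfies

$$
g_1(x_0)\le-1/\chi,\qquad g_2(x_0)\le-1/\chi. \tag{2}
$$

The algorithm is given neither $\chi$ nor $x_0$.

**Theorem 3.1** *Suppose that $A$ is positive definite and that the feasible region of (1) has nonempty interior. Then a feasible $\rho$-optimal point can be computed deterministically:*

*(i) for rational data, with a number of bit operations polynomial in the size of the data and in $\log(1/\rho)$;*

*(ii) for real data, with a number of arithmetic operations and comparisons polynomial in $n$, $\log\Omega$, $\log\chi$ and $\log(1/\rho)$.*

Until Sect. 5.2, running times refer to the bit model. A polynomial is encoded by listing the coefficients of all monomials up to its degree. We use two textbook facts.

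**(F1)** Determinants of rational matrices, and solutions of rational linear systems (including a basis of the kernel), can be computed in polynomial time [11, Sect. 3.3].

**(F2)** For a nonzero $P\in\mathbb Q[z]$, one can compute in polynomial time a rational point in each of the open intervals into which the real roots of $P$ divide $\mathbb R$. This is real root isolation [2, Sect. 10.2].

By (F1), the determinant of a matrix of rational polynomials in a fixed number of variables is also computable in polynomial time: evaluate it on an integer grid and interpolate.

## 4 Systems of strict quadratic inequalities

Fix $m\ge1$. In this section $g_0,\dots,g_m$ are arbitrary quadratic functions

$$
g_i(x)=\tfrac12x^TA_ix+a_i^Tx+c_i,\qquad A_i=A_i^T,
$$

and

$$
U=\{x\in\mathbb R^n:\ g_i(x)<0,\ i=0,\dots,m\}.
$$

For problem (1), the case to keep in mind is $m=2$ and $g_0=f-\gamma$.

### 4.1 Reduction to a fixed number of parameters

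Assume $n>m$. Let $D=\mathrm{Diag}(1,2,\dots,n)$, with powers $D^0=I,D,\dots,D^m$. For $t\in\mathbb R$ and $\mu\in\mathbb R^{m+1}$ set

$$
M(t,\mu)=\sum_{i=0}^m\mu_i\,(A_i+tD^i),\qquad b(\mu)=\sum_{i=0}^m\mu_ia_i .
$$

Let $\mathcal J$ be the family of $m$-element subsets of $\{1,\dots,n\}$. For $J\in\mathcal J$, let $d_J(t,\mu)$ be the principal minor of $M(t,\mu)$ obtained by deleting the rows and columns in $J$.

**Lemma 4.1** *All but finitely many $t\in\mathbb R$ have the following property: for every $\mu\ne0$ there is $J\in\mathcal J$ with $d_J(t,\mu)\ne0$.*

The proof is given in Sect. 6.1. For $J\in\mathcal J$ and a parameter vector $p=(t,\mu,y)\in\mathbb R^{2m+2}$, where $y=(y_j)_{j\in J}$, consider the linear system in $x$

$$
x_j=y_j\quad(j\in J),\qquad \big(M(t,\mu)x+b(\mu)\big)_j=0\quad(j\notin J). \tag{3}
$$

With the equations ordered by $j$, its determinant is $d_J(t,\mu)$. When this is nonzero, we denote the solution by $x_J(p)$.

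**Proposition 4.1** *If $U$ is nonempty and bounded, then there are $J\in\mathcal J$ and $p=(t,\mu,y)$ such that $d_J(t,\mu)\neq0$ and $x_J(p)\in U$.*

*Proof* Put $h_i(x)=g_i(x)+\frac t2x^TD^ix$ and $U_t=\{x:h_i(x)<0,\ i=0,\dots,m\}$. Any given point of $U$ lies in $U_t$ for all small $t$. Hence we can fix $t>0$ which has the property in Lemma 4.1 and for which $U_t\neq\emptyset$. Since $h_i\ge g_i$, the open set $U_t$ is contained in $U$, and is therefore bounded.

The product $\prod_i(-h_i)$ is positive on $U_t$ and zero on its boundary. It thus attains its maximum over $U_t$ at some $\hat x\in U_t$. The gradient of its logarithm vanishes there. With $\mu_i=-1/h_i(\hat x)>0$, this reads

$$
0=\sum_{i=0}^m\mu_i\nabla h_i(\hat x)=M(t,\mu)\hat x+b(\mu).
$$

Choose $J$ with $d_J(t,\mu)\ne0$, and set $y_j=\hat x_j$ for $j\in J$. Then $\hat x$ solves (3), so $x_J(p)=\hat x\in U$. □

### 4.2 The polynomial-time algorithm

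The parameter space is searched by means of the next lemma, proved in Sect. 6.2.

**Lemma 4.2** *Fix $k\geq 1$. Given a nonzero rational polynomial $P$ in $k$ variables, one can compute in polynomial time a finite set $\Sigma(P)$ of rational points of $\{P\ne0\}\subseteq\mathbb R^k$ which meets every connected component of $\{P\neq0\}$.*

By Cramer's rule, $x_J=X_J/d_J$, where each entry of $X_J$ is the determinant of an $n\times n$ matrix of polynomials in $p$ of degree at most two. Define the polynomials

$$
G_{J,i}=\tfrac12X_J^TA_iX_J+d_J\,a_i^TX_J+c_i\,d_J^2,\qquad P_J=d_J\prod_{i=0}^mG_{J,i}.
$$

Wherever $d_J\ne0$ we have

$$
G_{J,i}=d_J^2\;g_i(x_J). \tag{4}
$$

> **Algorithm 1**
>
> **Data:** rational quadratic functions $g_0,\dots,g_m$ in $n>m$ variables.
>
> **For each** $J\in\mathcal J$ with $P_J\not\equiv0$ and each $p\in\Sigma(P_J)$: solve (3), and **return** $x_J(p)$ if it belongs to $U$.
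>
> If no point has been returned, **report** that $U$ is empty.

**Theorem 4.1** *Fix $m$. Given rational quadratic functions $g_0,\dots,g_m$ for which $U$ is bounded, one can in polynomial time either find a rational point of $U$ or establish that $U$ is empty.*

*Proof* Suppose first that $n\le m$. If some $g_i$ is identically zero, then $U$ is empty. Otherwise $U$ is a union of components of $\{g_0\cdots g_m\neq0\}$, and it suffices to test the points of $\Sigma(g_0\cdots g_m)$.

For $n>m$ we use Algorithm 1. There are $\binom nm$ sets $J$. Each $P_J$ is a polynomial in $2m+2$ variables and is computable in polynomial time. By Lemma 4.2 and (F1), the algorithm therefore runs in polynomial time. Any point it returns lies in $U$.

Now suppose $U\ne\emptyset$, and take $J$ and $p$ from Proposition 4.1. By (4), $G_{J,i}(p)<0$ for all $i$, and so $P_J(p)\ne0$. Some $p'\in\Sigma(P_J)$ lies in the same component of $\{P_J\ne0\}$ as $p$. No factor of $P_J$ vanishes on this component, so none changes sign on it. Hence $x_J(p')$ is defined and, by (4), belongs to $U$. The algorithm thus returns a point. □

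**Remark 4.1** The point $\hat x$ and the exceptional values of $t$ serve only to prove that a suitable component exists. They are never computed. The sample $p'$ need not be close to $p$, and its coordinate $t$ need not be small. This is why no error estimates are required.

## 5 Proof of the complexity result

### 5.1 The case of rational data

**Proposition 5.1** *Fix $m$. Let $f,g_1,\dots,g_m$ be rational quadratic functions such that $V=\{x:g_i(x)<0,\ i=1,\dots,m\}$ lies in the ball $\|x\|\le2$. In time polynomial in the size of the data and in $\log(1/\rho)$, one can either establish that $V$ is empty or find $\bar x\in V$ with*

$$
f(\bar x)\le f(x)+\rho\quad\text{for all }x\in V. \tag{5}
$$

*Proof* Let $B$ be one plus four times the sum of the absolute values of the coefficients of $f$, so that $|f|<B$ on $V$. For rational $\gamma$, Theorem 4.1 applies to $V_\gamma=\{x\in V:f(x)<\gamma\}$. We have $V_{-B}=\emptyset$ and $V_B=V$. If $V_B$ is empty, we stop.

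Otherwise we bisect $[-B,B]$, maintaining an interval $[\alpha,\beta]$ with $V_\alpha=\emptyset$ and a point $\bar x\in V_\beta$. After $\lceil\log_2(2B/\rho)\rceil$ steps, all with thresholds of polynomial bit size, we have $\beta-\alpha\le\rho$. Then $f(\bar x)<\alpha+\rho\le f(x)+\rho$ for all $x\in V$. □

*Proof of Theorem 3.1(i)* Apply Proposition 5.1 to (1). By convexity and (2), the point $(1-\lambda)x^*+\lambda x_0$ lies in $V$ for $0<\lambda\le1$. Substitute it in (5) and let $\lambda\to0$. □

**Remark 5.1** Proposition 5.1 does not assume convexity. Consider a rational problem with the unit ball constraint and a fixed number of further quadratic constraints, possibly without a strictly feasible point. Apply the proposition to the functions $g_i-\rho$. It either proves infeasibility or returns a point which violates each constraint by less than $\rho$, and whose value exceeds that of any feasible point by at most $\rho$. For such problems this is the guarantee obtained in [3].

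### 5.2 The case of real data

Let $\eta\le1$ be a power of $2$, and let $h$ be $f$ or $g_2$. Round the matrix entries, vector entries and constant term of $h$ down to multiples of $\eta/(6n)$. By binary search this takes $O(\log(2n\Omega/\eta))$ operations per entry and gives rationals with that many bits.

On the unit ball, rounding changes $h$ by at most $(n/2+\sqrt n+1)\,\eta/(6n)\le\eta/2$. Adding the constant $\eta/2$, we obtain a rational quadratic function $h^\eta$ with

$$
h(x)\le h^\eta(x)\le h(x)+\eta\qquad\text{for }\|x\|\le1. \tag{6}
$$

The bit computations below are simulated in the real-number model with polynomial overhead.

*Proof of Theorem 3.1(ii)* We first find a margin of feasibility. For $\sigma=\frac12,\frac14,\dots$ apply Theorem 4.1 to the system

$$
g_1+\sigma<0,\qquad g_2^\sigma+\sigma<0,
$$

until a solution $w$ is found. By (2) and (6), $x_0$ is a solution whenever $2\sigma<1/\chi$. Hence the search stops with $\sigma\ge1/(4\chi)$. By (6), both $g_1(w)$ and $g_2(w)$ are less than $-\sigma$.

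Let $\eta$ be the largest power of $2$ not exceeding $\rho\sigma/(10n\Omega)$. Put $\lambda=2\eta/\sigma\le1$ and $x'=(1-\lambda)x^*+\lambda w$. By convexity, $g_1(x')$ and $g_2(x')$ are at most $-2\eta$. Thus $g_1(x')<0$ and $g_2^\eta(x')<0$. Moreover, $\|\nabla f\|\le2n\Omega$ on the unit ball and $\|x'-x^*\|\le2\lambda$, so

$$
f(x')\le f(x^*)+8n\Omega\eta/\sigma .
$$

Apply Proposition 5.1 to $f^\eta,g_1,g_2^\eta$ with tolerance $\eta$. The corresponding set $V$ contains $x'$, so a point $\bar x\in V$ is returned. By (6), $\bar x$ is feasible for (1), and

$$
f(\bar x)\le f^\eta(\bar x)\le f^\eta(x')+\eta\le f(x')+2\eta\le f(x^*)+10n\Omega\eta/\sigma\le f(x^*)+\rho .
$$

We have made $O(\log\chi)$ calls to polynomial-time algorithms, on data whose entries have $O(\log(n\Omega\chi/\rho))$ bits. This gives the stated running time. □

## 6 Proofs of the intermediate results

### 6.1 Proof of Lemma 4.1

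For fixed $t$, each $d_J(t,\cdot)$ belongs to the space $H$ of homogeneous polynomials of degree $n-m$ in $\mu_0,\dots,\mu_m$. Observe that

$$
\dim H=\binom{(n-m)+m}{m}=\binom nm=|\mathcal J|.
$$

It suffices to show that the $d_J(t,\cdot)$ are linearly independent for all but finitely many $t$. Indeed, they then span $H$, which contains $\mu_0^{n-m},\dots,\mu_m^{n-m}$, so their only common zero is $\mu=0$.

For $K\in\mathcal J$, define $\mu^K\in\mathbb R^{m+1}$ by $\sum_i\mu^K_iz^i=\prod_{k\in K}(z-k)$. The matrix $\sum_i\mu_i^KD^i$ is diagonal, with $j$th entry $\prod_{k\in K}(j-k)$. Hence $d_J(t,\mu^K)$ is a polynomial in $t$ of degree at most $n-m$, in which the coefficient of $t^{n-m}$ is

$$
\prod_{j\notin J}\ \prod_{k\in K}(j-k).
$$

This number is nonzero exactly when $K\subseteq J$, that is, when $K=J$.

So the square matrix $E(t)=\big(d_J(t,\mu^K)\big)_{J,K\in\mathcal J}$, divided by $t^{n-m}$, tends to a nonsingular diagonal matrix as $t\to\infty$. Therefore $\det E(t)$ is a nonzero polynomial. Whenever $t$ is not one of its roots, the rows of $E(t)$ are linearly independent, and hence so are the $d_J(t,\cdot)$. □

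### 6.2 Proof of Lemma 4.2

We use induction on $k$. The case $k=1$ is (F2). For $k>1$, write the variables as $(v,z)\in\mathbb R^{k-1}\times\mathbb R$.

*Removing repeated factors.* Let $S$ be the product of the distinct irreducible factors of $P$ over $\mathbb Q$. It has the same zeros as $P$, and it can be computed by linear algebra, as follows.

An irreducible factor of multiplicity $e$ in $P$ has multiplicity at least $e-1$ in every partial derivative $\partial_rP$, and exactly $e-1$ in at least one. So, up to a scalar, $S$ is the nonzero polynomial of least degree for which there are polynomials $T_r$ with

$$
S\,\partial_rP=T_r\,P,\qquad r=1,\dots,k.
$$

For each bound $0,1,\dots,\deg P$ on the degrees of $S$ and the $T_r$, this is a homogeneous linear system of polynomial size in their coefficients. The first system with a nonzero solution yields $S$.

*Construction.* Let $d$ be the degree of $S$ in $z$. If $d=0$, put $R=S$. Otherwise let $R(v)$ be the resultant (Sylvester determinant) of $S$ and $\partial S/\partial z$ with respect to $z$. By Gauss's lemma, $S$ has no repeated factor in $\mathbb Q(v)[z]$, so $R\not\equiv0$. Up to sign, this resultant is the leading coefficient of $S$ in $z$ times its discriminant. In both cases, therefore, $R(v)\ne0$ implies that $S(v,\cdot)$ is nonzero, has degree $d$, and has $d$ distinct complex roots.

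Compute $\Sigma(R)$ by induction. For each $v\in\Sigma(R)$, apply (F2) to $S(v,\cdot)$. Let $\Sigma(P)$ consist of all the resulting pairs $(v,z)$. Each level of the recursion takes time polynomial in the size of its input and of the output of the next level. The depth $k$ is fixed, so the total time is polynomial.

*Correctness.* Let $W$ be a component of $\{P\ne0\}$. Since $W$ is open, it contains a point $(v_0,z_0)$ with $R(v_0)\ne0$. Let $C$ be the component of $\{R\ne0\}$ containing $v_0$.

On $C$, the $d$ simple roots of $S(v,\cdot)$ are locally continuous functions of $v$. Under a small change of $v$, a nonreal root stays nonreal. A real root stays real, since otherwise it would split into a conjugate pair. Hence the number $s$ of real roots is constant on $C$, and these roots form continuous functions $\xi_1<\dots<\xi_s$ on $C$.

Put $\xi_0=-\infty$ and $\xi_{s+1}=+\infty$. For some $l$, the point $(v_0,z_0)$ lies in the band

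$$
\{(v,z):\ v\in C,\ \ \xi_l(v)<z<\xi_{l+1}(v)\}.
$$

This band is connected and contains no zero of $P$, so it is contained in $W$. By induction, $\Sigma(R)$ contains some $v\in C$. For this $v$, (F2) supplies a number $z$ strictly between $\xi_l(v)$ and $\xi_{l+1}(v)$. Thus $(v,z)\in\Sigma(P)\cap W$. □
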